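\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{question}{Question}
\newcommand{\F}{\mathcal F}
\newcommand{\code}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\operatorname{err}_P}
\newcommand{\out}{\operatorname{out}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Almost Every One-Inclusion Graph Algorithm\\ for Half-Spaces is Suboptimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-inclusion graph algorithm has optimal expected error whenever its graphs are oriented with out-degree $O(d)$, where $d$ is the VC dimension. Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy disproved a conjecture of Warmuth by designing such orientations for which Markov's inequality gives the true high probability error. We show that this failure is typical. For half-spaces, already in the plane, orientations drawn \emph{uniformly at random} under the out-degree constraint give error $\Omega(d/(n\delta))$ with probability $\delta$, once the sample size $n$ is large enough. In a higher but fixed dimension this holds for polynomially small $\delta$, so almost every one-inclusion graph algorithm is polynomially worse than empirical risk minimization. For another class it holds down to $\delta\asymp d/n$, where the error is constant.

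The orientations of different graphs are independent, so the errors have to be coordinated by the hypothesis class. We use vertices of large degree to make a random orientation run the decoder of a Varshamov--Tenengolts code.
\end{abstract}

\section{Introduction and main result}

In realizable binary classification, a learner knows a class $\F$ of VC dimension $d$. It receives $n$ independent points from an unknown distribution $P$, labelled by an unknown $f^\star\in\F$, and returns a classifier $\widehat f$. Its error is $\err(\widehat f)=P(\widehat f\ne f^\star)$. With probability at least $1-\delta$, every empirical risk minimizer (ERM) has error
\begin{equation}\label{eq:erm}
O\left(\frac dn\log\frac nd+\frac1n\log\frac1\delta\right),
\end{equation}
see \cite{BEHW}. The best possible guarantee, first attained by Hanneke \cite{Han}, is
\begin{equation}\label{eq:opt}
\Theta\left(\frac dn+\frac1n\log\frac1\delta\right).
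\end{equation}

The one-inclusion graph algorithm of Haussler, Littlestone, and Warmuth \cite{HLW} is a whole family of learners. For a finite set $U$, the one-inclusion graph has as vertices the labellings of $U$ by $\F$, and it joins labellings that differ at one point. An \emph{orientation rule} $\sigma$ directs the edges of all these graphs. When the training sample leaves the label of a test point undetermined, the two possibilities form an edge, and the classifier $\widehat f_\sigma$ follows its direction. Call $\sigma$ \emph{$K$-valid} if all its out-degrees are at most $K$. Such rules exist for every $K\ge d$, and each of them satisfies
\begin{equation}\label{eq:markov}
\mathbb E\,\err(\widehat f_\sigma)\le\frac K{n+1},
\qquad\text{hence}\qquad
\Pr\left[\err(\widehat f_\sigma)\ge\frac K{(n+1)\delta}\right]\le\delta .
\end{equation}
A rule is \emph{valid} if $K=O(d)$.

Warmuth \cite{War} conjectured that the one-inclusion graph algorithm achieves \eqref{eq:opt}. Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy \cite{ACSZa} showed that a valid rule need not improve on \eqref{eq:markov} at all. For every class with arbitrarily large star sets, and for $d/n\lesssim\delta\lesssim1$, they gave a $(d+1)$-valid rule with error $\Omega(d/(n\delta))$ with probability at least $\delta$.

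That rule is built to fail. It uses Varshamov--Tenengolts (VT) codes \cite{VT} to make many different graphs err on the same training sets. The authors of \cite{ACSZa} also observe that, for the class of singletons, independent random orientations do not give their lower bound. One might therefore hope that bad rules are rare and that a random choice avoids them.

\begin{question}
Does a typical valid one-inclusion graph algorithm achieve \eqref{eq:opt}?
\end{question}

The \emph{uniform $K$-valid rule} chooses, independently for every finite $U$, a uniformly random orientation among those with all out-degrees at most $K$. On a finite domain this is the uniform distribution on all $K$-valid rules. Our main result answers the question negatively.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$, and for every $d\ge C$ a class $\F_d$ of VC dimension $d$ on a countable domain, with the following property. Let $\delta\le c$, and assume one of the following.
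\begin{enumerate}
\item[(i)] $\F$ is the class of half-spaces in $\R^p$ with $p\ge2$, $K\ge\max\{p+1,4\}$, and $\delta\ge CK/\log n$.
\item[(ii)] $\F$ is the class of half-spaces in $\R^p$ with $p\ge55$, $K\ge\max\{p+1,C\}$, and $\delta\ge K/n^{c}$.
\item[(iii)] $\F=\F_d$, $d\le K\le n^{1/10}$, and $\delta\ge K/n$.
\end{enumerate}
Then there are a finitely supported distribution $P$ and a target $f^\star\in\F$ such that, with probability at least $1-n^{-1/4}$, the uniform $K$-valid rule $\sigma$ satisfies
\begin{equation}\label{eq:main}
\Pr_{X_1,\dots,X_n\sim P}\left[\err(\widehat f_\sigma)\ge c\,\frac K{n\delta}\right]\ge\delta .
\end{equation}
\end{theorem}

By \eqref{eq:markov}, the bound is tight up to the constant $c$. The distribution is fixed before the rule is drawn. If it may depend on the rule, we get an almost sure statement.

\begin{corollary}\label{cor:as}
Fix $\F$ and $K$ as in Theorem~\ref{thm:main}. With probability one, the uniform $K$-valid rule has the following property: for every admissible $n$ and rational $\delta$, some $P$ and $f^\star$ satisfy \eqref{eq:main}.
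\end{corollary}

Thus almost no $K$-valid rule for half-spaces satisfies \eqref{eq:opt}, whatever the hidden constant. In case (ii) the error reaches $\Omega(n^{c-1})$ with probability about $Kn^{-c}$, so almost no such rule satisfies even \eqref{eq:erm}. Case (iii) covers the entire range of $\delta$ in \cite{ACSZa}.

\subsection{Proof overview}

We use a vertex of very large degree, which we call a \emph{hub}, to control a random orientation. A hub has only $K$ outgoing edges and very many ways to choose them. Hence a given edge at a hub almost always points toward the hub, provided its other endpoint can afford one more outgoing edge. Lemma~\ref{lem:switch} shows that this stays true when the endpoint can afford it only after a long chain of other edges is reversed.

In the plane this nearly finishes the proof. We connect the target to many hubs by long paths. Only the edges labelled by sample points survive, and the others are contracted. If the training set misses one path entirely, then any test point on that path makes its hub adjacent to the target, and the algorithm follows the hub. The probability of missing a path is exponentially small in its mass times $n$, so this gives errors only up to $(\log n)/n$.

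To go further we use hubs to compute. A vertex adjacent to $K-b$ hubs behaves as if its out-degree bound were $b$. Along a path of vertices with $b=1$, the direction of the last edge can force the directions of all the others. We build such paths that transmit the constraint only if a given point is absent from the sample, and others that transmit it only if the point is present. From these we assemble, for each point $x$, a branching program that tests whether the rest of the sample belongs to a union of $K$ VT codes. If it does, the edge in direction $x$ is forced to point away from the target. By the decoding property of the codes, this happens for at most $K$ points in any graph we use, so the target can afford these edges. When the training set is a codeword, it happens for most unseen test points.

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:construction} contains the proofs.

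\section{Related work and discussion}\label{sec:related}

\paragraph{Lower bounds for the one-inclusion graph algorithm.}
The closest work is \cite{ACSZa}, from which we take the idea of erring on training sets that belong to VT codes. There the code is written into the rule. Here it is written into the support of the distribution, and we have no control over the rule. Larsen, Pabbaraju, and Shetty \cite{LPS} show that a natural choice among orientations of minimum out-degree has constant expected error when an adversary adds correctly labelled points. Dughmi and Pour \cite{DP} prove lower bounds for the algorithm against a distribution-dependent benchmark. Our samples are i.i.d., and our benchmark is \eqref{eq:opt}.

\paragraph{Randomization and aggregation.}
Randomized orientations go back to \cite{HLW}. Asilis, Devic, Dughmi, Sharan, and Teng \cite{ADDST} select one by a maximum entropy principle under constraints on expected out-degrees. The uniform $K$-valid rule maximizes entropy under hard constraints. Using the sample in several ways does lead to \eqref{eq:opt}: this is known for bagging \cite{Lar} and for a vote of one-inclusion graph predictors trained on prefixes of the sample \cite{ACSZb}. Theorem~\ref{thm:main} shows that a uniformly random orientation cannot replace this aggregation.

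\paragraph{Sources of the techniques.}
Counting configurations by reversing short augmenting paths is familiar from work on matchings \cite{JS}. Our planar distribution is of the coupon collector type used in lower bounds for ERM \cite{AO,KL}. We also use polynomial designs \cite{NW} and the neighborliness of the moment curve \cite{Gale}.

\paragraph{Scope of the result.}
We do not claim that every valid rule is bad. Unlike the theorem of \cite{ACSZa}, ours does not cover every class with large star sets, and their calculation for singletons indicates that more structure is needed. We do not know whether the ranges of $\delta$ in (i) and (ii) can be enlarged, and we do not treat $K=3$ in the plane. The dimension $55$ has not been optimized.

\section{Preliminaries and notation}\label{sec:prelim}

We identify a classifier with the set of points it labels $1$. Its \emph{trace} on a finite set $U$ is its intersection with $U$. For a finite family $W$ of finite sets, the graph $G(W)$ joins two members of $W$ at Hamming distance one. The one-inclusion graph of $U$ is $G_U=G(\{f\cap U:f\in\F\})$. A \emph{$K$-orientation} is an orientation with all out-degrees at most $K$.

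Let $S$ be the set of distinct training points. If only one label of $x$ is consistent with $\F$ and the labels on $S$, then $\widehat f_\sigma$ predicts that label. Otherwise the two consistent traces on $S\cup\{x\}$ form an edge, and $\widehat f_\sigma$ predicts the label given by its head. Our target always labels the whole support of $P$ by $0$. Hence
\[
\widehat f_\sigma\text{ errs at }x\notin S
\quad\Longleftrightarrow\quad
\text{the orientation of }G_{S\cup\{x\}}\text{ contains }\emptyset\to\{x\}.
\]

\begin{fact}[\cite{HLW,Sau}]\label{fact:vc}
If $W$ is a family of VC dimension at most $d$ on $N$ points, then $G(W)$ has a $d$-orientation and $|W|\le(N+1)^d$.
\end{fact}

\begin{fact}[\cite{Hak}]\label{fact:hakimi}
Let $b$ assign nonnegative integers to the vertices of a finite graph. If every vertex set $A$ spans at most $\sum_{v\in A}b(v)$ edges, then some orientation has $\out(v)\le b(v)$ for all $v$.
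\end{fact}

Half-spaces in $\R^p$ have VC dimension $p+1$. On a finite subset of a subspace, their traces are those of the half-spaces of that subspace. So it suffices to build our configurations in $\R^2$ and $\R^{55}$. All implicit constants are absolute. We choose $c$ small and then $C$ large. In each case of Theorem~\ref{thm:main}, this makes $n$ as large as we need.

Each of our distributions gives total mass at least $1/2$, in equal shares, to at most $n^{0.9}$ points called \emph{anchors}. The probability that the sample misses an anchor is at most
\begin{equation}\label{eq:anchors}
n\exp(-n^{0.1}/2)\le\frac1{4n}.
\end{equation}

The next lemma lets us study one graph at a time.

\begin{lemma}\label{lem:average}
Let $\mathcal B$ be a family of training sets with $\Pr[S\in\mathcal B]\ge2\delta$. Suppose that each $S\in\mathcal B$ has a set $R(S)$ with $P(R(S))\ge2\varepsilon$ such that, when trained on $S$, the algorithm errs at each $x\in R(S)$ with probability at least $1-n^{-1/3}$ over $\sigma$. Then, with probability at least $1-n^{-1/4}$ over $\sigma$, we have $\Pr_S[\err(\widehat f_\sigma)\ge\varepsilon]\ge\delta$.
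\end{lemma}

\begin{proof}
Fix $S\in\mathcal B$. By Markov's inequality, more than half the mass of $R(S)$ is classified correctly with probability at most $2n^{-1/3}$. By Markov's inequality again, this happens on more than half the probability mass of $\mathcal B$ with probability at most $4n^{-1/3}\le n^{-1/4}$.
\end{proof}

\section{The construction}\label{sec:construction}

\subsection{Hubs in a random orientation}

Let $G=(V,E)$ be a finite graph and let $W_0\subseteq W\subseteq V$. We call the vertices of $W\setminus W_0$ \emph{ordinary}. For $v\in W$, let $\ext(v)$ be the number of its neighbors outside $W$. A vertex $u\notin W$ is an \emph{$(M,h)$-hub} if there are disjoint sets $V_0=\{u\},V_1,\dots,V_h\subseteq V\setminus W$ such that, for $1\le i\le h$, each vertex of $V_{i-1}$ has at least $M$ neighbors in $V_i$.

\begin{lemma}[Switching]\label{lem:switch}
Let $1\le D<K<M$ be integers, put $\ell=D\lceil\log_2(2|W|)\rceil$, and suppose that $G$ has a $K$-orientation. Let $\tau$ be an orientation of $G[W]$. Assume the following.
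\begin{enumerate}
\item Every $v\in W_0$ has $\out_\tau(v)+\ext(v)\le K$, and its neighbors outside $W$ are $(M,h)$-hubs.
\item Every ordinary $v$ within distance $\ell$ of $W_0$ has $\out_\tau(v)+\ext(v)\le D$.
\item At most $\Pi$ directed paths of $\tau$, including one-vertex paths, contain at most $\ell$ ordinary vertices.
\end{enumerate}
Then a uniformly random $K$-orientation of $G$ directs all edges between $W_0$ and $V\setminus W$ away from $W_0$, except with probability at most $\Pi K^{h+1}/(M-K)^h$.
\end{lemma}

\begin{proof}
Call a $K$-orientation $\sigma$ \emph{exceptional} if it has an edge $u\to v$ with $u\notin W$ and $v\in W_0$. Fix such $\sigma,u,v$. Let $H$ consist of the edges of $G[W]$ on which $\sigma$ and $\tau$ disagree, directed as in $\sigma$. Let $R_i$ be the set of vertices reachable from $v$ in $H$ by a path with at most $i$ ordinary vertices. Let $r_i$ be the number of ordinary vertices in $R_i$. Every vertex of $R_\ell$ is within distance $\ell$ of $W_0$.

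We claim that some $w\in R_\ell$ has $\out_\sigma(w)<K$. Otherwise each $w\in R_\ell$ has at least $K-\ext(w)$ outgoing $\sigma$-edges inside $W$, so
\[
\out_H(w)-\operatorname{in}_H(w)\ge K-\ext(w)-\out_\tau(w).
\]
The inequality is strict for $w=v$. Its right side is nonnegative on $W_0$ and at least $1$ on ordinary vertices. Summing over $R_i$ for $i<\ell$, we find that at least $1+r_i$ edges of $H$ leave $R_i$. They end at ordinary vertices of $R_{i+1}\setminus R_i$, each of which has $\operatorname{in}_H\le\out_\tau\le D$. Hence
\[
1+r_{i+1}\ge(1+1/D)(1+r_i).
\]
This gives $1+r_\ell\ge2^{\ell/D}\ge2|W|$, which is impossible. The claim follows.

Fix a path in $H$ from $v$ to such a $w$ with at most $\ell$ ordinary vertices. Since $u$ is a hub and all out-degrees are at most $K$, there are at least $(M-K)^h$ ways to extend it to a directed path
\[
u_h\to\dots\to u_1\to u\to v\to\dots\to w
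\]
of $\sigma$ with $u_i\in V_i$. Reversing this path raises only the out-degree of $w$, so it yields a $K$-orientation $\sigma'$.

Given $\sigma'$, the reversed path determines $\sigma$. Its part from $w$ to $v$ is a directed path of $\tau$, for which there are at most $\Pi$ choices. The remaining $h+1$ edges form a directed path of $\sigma'$ starting at $v$, for which there are at most $K^{h+1}$ choices. Double counting shows that the exceptional orientations form at most a $\Pi K^{h+1}/(M-K)^h$ fraction of all $K$-orientations.
\end{proof}

\subsection{Hubs for half-spaces, and the planar case}

We now show how to create hubs at chosen places while controlling the graph around them. Let $p\in\{2,55\}$, let $\eta<1/10$, and put $L=\lceil1/\eta\rceil$. Write $H_\theta=\{u\in\R^p:\ip\theta u>1\}$. Fix unit vectors $\theta_1,\dots,\theta_J$, called \emph{sites}, at pairwise distances at least $12\eta$. We use three kinds of domain points.
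\begin{itemize}
\item The \emph{walls} are $O(\eta^{-p})$ unit vectors such that every unit vector has more than $L$ walls within distance $\eta$. To obtain them, cover the sphere by $O(\eta^{1-p})$ caps of radius $\eta/2$ and put $L+1$ points in each.
\item A \emph{gate} at site $\mu$ is a point $\theta_\mu/(1-\kappa)$ with $5\eta^2\le\kappa\le6\eta^2$.
\item A \emph{cluster point} at site $\mu$ is a unit vector, other than a wall, within distance $\eta$ of $\theta_\mu$.
\end{itemize}

\begin{lemma}\label{lem:geometry}
Let $U\subset\R^p$ be finite and contain all walls. Every trace of a half-space on $U$ with at most $L$ points equals $H_\theta\cap U$ for some $|\theta|\le1+\eta^2$. For $|\theta|\le1+\eta^2$ the following hold.
\begin{enumerate}
\item[(a)] If $H_\theta$ contains a unit vector $w$, then $|\theta-w|<2\eta$. If it contains a gate at $\mu$, then $|\theta-\theta_\mu|<4\eta$.
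\item[(b)] If $H_\theta$ contains a cluster point at $\mu$, then it contains all gates at $\mu$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(c)] If $|A|<L$ and $A$ contains a wall or a gate, then the gates $g$ for which $A\cup\{g\}$ is a trace all belong to one site.
\item[(d)] Let $w\in U$ be a cluster point at $\mu$. Then $H_w$ contains all gates at $\mu$, no other gate, and no unit vector. If $\ip wu\ne1$ for all $u\in U$ other than gates and unit vectors, then $(H_w\cap U)\cup\{w\}$ is also a trace.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\{u:\ip\theta u>t\}$, with $\theta\ne0$, contains at most $L$ walls. It omits a wall within distance $\eta$ of $\theta/|\theta|$, so $t\ge|\theta|(1-\eta^2/2)>0$. After scaling to $t=1$ we have $|\theta|\le1+\eta^2$.

If $w$ is a unit vector and $\ip\theta w>1-\kappa$, then $|\theta-w|^2<3\eta^2+2\kappa$. This gives (a). In (b) we have $|\theta|>1$ and $|\theta-\theta_\mu|<3\eta$, so $\ip\theta{\theta_\mu}>1-9\eta^2/2$, as required.

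In (c), part (a) puts the site of $g$ at distance less than $6\eta$ from every wall in $A$, and less than $8\eta$ from the site of every gate in $A$. Either condition determines the site.

In (d) we have $\ip w{\theta_\mu}\ge1-\eta^2/2$, while $\ip w{\theta_\nu}\le1-(11\eta)^2/2$ for $\nu\ne\mu$. This gives the first claim. Under the extra hypothesis, $w$ is the only point of $U$ on the boundary of $H_w$. Multiplying $w$ by a number slightly larger than $1$ gives the second claim.
\end{proof}

In both geometric applications of Lemma~\ref{lem:switch}, $D$ is an absolute constant, and the members of $W$ use only walls and at most $1/\eta$ other points. By Fact~\ref{fact:vc}, for small enough $\eta$,
\begin{equation}\label{eq:depth}
|W|\le\eta^{-O(1)}\qquad\text{and}\qquad \ell=O(\log(1/\eta))<L-26 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Set
\[
\lambda=\left\lfloor\frac K{400\delta}\right\rfloor,\quad
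\rho=\left(1-\frac\lambda n\right)^n,\quad
J=\left\lceil\frac{8\delta}\rho\right\rceil,\quad
\eta=\frac1{12\lambda J},\quad
M=\lceil\sqrt n\rceil .
\]
For small $c$ we have $K\le\lambda$ and $e^{-2\lambda}\le\rho\le e^{-\lambda}\le\delta$. Thus $8\delta\le J\rho\le16\delta$ and $1/\eta=e^{O(\lambda)}$. Since $\lambda\le(\log n)/(400C)$, any fixed power of $1/\eta$ is at most $n^{1/20}$ when $C$ is large.

Take $J$ equally spaced sites on the unit circle. At each site put $2\lambda$ distinct gates, each of mass $1/(2n)$, and $M$ cluster points. The walls and cluster points are the anchors and share the remaining mass. The target is a half-plane missing all these points.

\emph{The bad training sets.} Let $\mathcal B$ consist of the training sets that contain all anchors, contain no gate at exactly one site, and contain exactly one gate at fewer than $K$ sites. All gates at a given site are missed with probability $\rho$. Condition on this event. The sample remains i.i.d., and the mass of every other point increases. Another site then receives no gate with probability at most $\rho$. It receives at most one distinct gate with probability at most
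\[
2\lambda\left(1-\frac{2\lambda-1}{2n}\right)^n\le2\lambda\rho\left(1+\frac1n\right)^n\le6\lambda\rho .
\]
By Markov's inequality and \eqref{eq:anchors}, the conditional probability that $S\notin\mathcal B$ is at most
\[
J\rho+\frac{6\lambda J\rho}K+\frac1{4n}\le\frac34 .
\]
The missed site of a set in $\mathcal B$ is unique, so $\Pr[S\in\mathcal B]\ge J\rho/4\ge2\delta$. Let $R(S)$ be the set of gates at the missed site. It has mass $\lambda/n$.

\emph{One graph.} Fix $S\in\mathcal B$ and $x\in R(S)$, and let $U=S\cup\{x\}$. Every site $\mu$ has a gate in $U$. Let $g_\mu$ be the one of smallest norm. Let $W$ consist of the traces on $U$ that have at most $L$ points and contain no cluster point and no $g_\mu$. Put $W_0=\{\emptyset\}$ and $D=3$.

Let $A\in W$ have $|A|<L$. By Lemma~\ref{lem:geometry}(b), its neighbors outside $W$ have the form $A\cup\{g_\mu\}$. By part (c), $\ext(A)\le1$ if $A\ne\emptyset$. A half-space $H_\theta$ containing $g_\mu$ contains all gates of $U$ at $\mu$. Together with part (d), this shows that $\{g_\mu\}$ is a trace exactly when $g_\mu$ is the only gate of $U$ at $\mu$, and that it is then an $(M,1)$-hub. Hence $\ext(\emptyset)\le K$, and $\{x\}$ is one of the hubs adjacent to $\emptyset$.

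The members of $W$ correspond to cells in the arrangement of the lines $\{\theta:\ip\theta u=1\}$, $u\in U$. Adjacent members correspond to cells sharing a side. So $G(W)$ is planar and bipartite, and any $k\ge1$ of its vertices span at most $2k-2$ edges. By Fact~\ref{fact:hakimi}, it has a $2$-orientation $\tau$ in which $\emptyset$ is a sink.

In view of \eqref{eq:depth}, Lemma~\ref{lem:switch} applies with $h=1$ and $\Pi=2^{\ell+1}|W|=\eta^{-O(1)}$. Thus $\emptyset\to\{x\}$ except with probability $\Pi K^2/(M-K)\le n^{-1/3}$. Lemma~\ref{lem:average} with $\varepsilon=\lambda/(2n)$ completes the proof.
\end{proof}

\subsection{A set system that decodes}

Fix $K\ge2$, $m\ge8K$ and $a\in\mathbb Z_m$. Let $X=\{1,\dots,m-1\}$ and $I=\{a,\dots,a+K-1\}\subset\mathbb Z_m$. The family
\[
\code=\Big\{T\subseteq X:\ \sum_{y\in T}y \bmod m\ \in I\Big\}
\]
is a union of $K$ VT codes. For $T\subseteq X$ put
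\[
Q(T)=\{x\in T:T\setminus\{x\}\in\code\}.
\]
This set lies within $K$ consecutive residues modulo $m$, so $|Q(T)|\le K$.

Choose a prime $q$ between $\max\{11,K,\sqrt m\}$ and twice that number. We define a family of sets, called the \emph{decoder}, on $X$ and a set $Z$ of new points. It consists of $\emptyset$ together with trees and checkers. Each of its members has a \emph{budget} $b$, and will later be made adjacent to $K-b$ hubs.

\paragraph{Trees.}
Write $x\in X$ as $x'+qx''$ with $0\le x',x''<q$. For $j=(j_1,j_2,j_3)\in[K]^3$, introduce the new points
\[
z_1=(1,x',j_1),\quad z_2=(2,x'',j_1,j_2),\quad z_3=(3,x'+x'',j),\quad z_4=(4,x'+x'',j).
\]
Equal tuples denote the same point, even when they come from different $x$. The \emph{tree of $x$} consists of the sets $\{x\}$, $\{x,z_1\}$ and $\{x,z_1,z_2\}$, over all $j$. Sets of the last kind are its \emph{leaves}. The \emph{door} of $(x,j)$ is $\{x,z_1,z_2,z_3\}$. Each tree set has $K$ children, obtained by adding the next $z_i$. The children of a leaf are doors.

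The tree sets and $\emptyset$ have budget $K$. We keep hubs away from them because the traces of different trees can coincide when their points $x$ are absent from the sample.

\paragraph{Branching programs.}
Fix $x$ and list $X\setminus\{x\}$ as $y_1,\dots,y_{m-2}$. Take \emph{states} $(i,r)$ with $0\le i\le m-2$ and $r\in\mathbb Z_m$. Join $(i-1,r)$ to $(i,r)$ by a \emph{$0$-arc for $y_i$}, and to $(i,r+y_i)$ by a \emph{$1$-arc for $y_i$}. The states $(m-2,r)$ with $r\in I$ are \emph{accepting}.

The underlying graph is simple, has maximum degree $4$, and has at most $q^4$ vertices. Color it greedily by a map $\chi$ with $17$ colors, so that distinct states within distance two get different colors. Assign to the states $u$ distinct polynomials $\varphi_u$ of degree at most $3$ over $\mathbb F_q$. Label $u$ by the set of nine new points
\[
\Lambda(u)=\{(5,\chi(u),e,\varphi_u(e)):e=1,\dots,9\}.
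\]
Distinct labels share at most three points. They are disjoint if the states are within distance two.

The \emph{wire} of an arc $uv$ is the path of $19$ sets that starts at $\Lambda(u)$, adds the points of $\Lambda(v)$ one at a time, and then removes those of $\Lambda(u)$ one at a time. Its \emph{middle} is $B=\Lambda(u)\cup\Lambda(v)$. The \emph{stem} is a path of ten sets growing from $\emptyset$ to $\Lambda(0,0)$. Using two more new points $\alpha,\beta$, we modify the wires as follows.
\begin{itemize}
\item On a $0$-arc for $y$, replace $B$ by $B\cup\{y\}$.
\item On a $1$-arc for $y$, keep $B$ and add the \emph{square}
\[
B\cup\{\alpha\},\quad B\cup\{\alpha,y\},\quad B\cup\{\alpha,\beta\},\quad B\cup\{\alpha,\beta,y\}.
\]
Two sets of a square that differ only in $y$ are \emph{twins}.
\end{itemize}

\paragraph{Checkers.}
The \emph{checker} of $(x,j)$ consists of its door and all sets $\{x,z_1,z_2,z_3,z_4\}\cup A$, where $A$ belongs to the stem, a modified wire, or a square. We refer to these sets by the name of $A$. Accepting states have budget $0$, middles of $1$-arcs have budget $2$, and all other checker sets have budget $1$.

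Altogether the decoder has $O(m^3K^3)$ sets, each of size at most $26$, and $|Z|=O(qK^3)$.

\begin{lemma}\label{lem:structure}
Fix $T\subseteq X$, and consider the traces of all checker sets on $T\cup Z$.
\begin{enumerate}
\item[(a)] They are distinct, except that twins for $y\notin T$ coincide.
\item[(b)] The edges among them are exactly the following. Each door is joined to the start of its stem. Consecutive sets on a stem or wire are joined, except that the middle of a $0$-arc for $y\in T$ is isolated. The middle of a $1$-arc for $y$ is joined by one edge to its square. The square is a $4$-cycle if $y\in T$ and a single edge otherwise.
\item[(c)] The neighbors of the trace of a leaf among them are its $K$ doors. Every other set has $O(1)$ neighbors among them.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider sets from two different checkers. If their points $z_3$ agree, then their indices $j$ agree and both digits of $x$ differ, so the traces are at distance at least $4$. If their points $z_3$ differ, the distance is at least $3$, unless both sets are doors of the same leaf. In that case it is $2$.

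Within one checker, call the intersection of a set with the union of all labels its \emph{core}. A core on the wire of $uv$ lies in $\Lambda(u)\cup\Lambda(v)$ and contains one of these labels. Hence cores on wires without a common endpoint are at distance at least $9-6=3$. On the wires of $uv$ and $uv'$ with $v\ne v'$, two cores other than $\Lambda(u)$ are at distance at least $2$, since each has a point the other lacks. Each wire is a shortest path in the cube, and so is the stem. A proper subset of $\Lambda(0,0)$ is at distance at least $6$ from any core containing another label, and at least $2$ from any proper superset of $\Lambda(0,0)$.

So cores in different positions are distinct, and only consecutive cores are adjacent. Comparing the remaining coordinates $z_4,\alpha,\beta,y$ gives (a) and (b).

The same distance bounds show that each trace has $O(1)$ traces of its own checker within distance two. Any two neighbors of a set are at distance two. So either they all lie in one checker, and there are $O(1)$ of them, or they are all doors of one leaf. The only common neighbor of three such doors is the trace of that leaf. This gives (c).
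\end{proof}

Twins have equal budgets, so the budget of a checker trace is well defined. The next lemma shows that the budgets force errors and that they can be met.

\begin{lemma}[Decoding]\label{lem:decode}
Let $T\subseteq X$ with $T\notin\code$. Let $W$ be a finite family of VC dimension at most $56$, possibly using further points, that contains the traces on $T\cup Z$ of all decoder sets. Let $W_0$ consist of $\emptyset$, the trees of all $x\in Q(T)$, and all checker traces.
\begin{enumerate}
\item[(a)] Every orientation of $G(W)$ with $\out\le b$ on $W_0$ contains $\emptyset\to\{x\}$ for all $x\in Q(T)$.
\item[(b)] For an absolute constant $D_0\ge1$, some orientation $\tau$ of $G(W)$ has $\out_\tau\le b$ on $W_0$ and $\out_\tau\le D_0$ elsewhere. For every $\ell$, it has at most $4|W|^2(2D_0)^\ell$ directed paths with at most $\ell$ ordinary vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
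Call a $0$-arc for $y$ \emph{live} if $y\notin T$, and a $1$-arc for $y$ live if $y\in T$. The live arcs between consecutive layers form a perfect matching. So in each checker the live wires form $m$ disjoint paths from the first layer to the last, which we call \emph{tracks}. Extend the track starting at $(0,0)$ backward through the stem and the door to the leaf, and call it the \emph{main track}. In a checker of $x$, it ends at an accepting state exactly when $T\setminus\{x\}\in\code$. Since $T\notin\code$, this is equivalent to $x\in Q(T)$.

(a) Let $x\in Q(T)$, and consider the main track of any checker of $x$. A square attached to this track has four edges and total budget four, so the attaching edge points into the square. After these edges are accounted for, each interior vertex of the track can have at most one outgoing edge, and the last vertex can have none. By backward induction the whole track is directed forward.

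Thus every leaf of the tree of $x$ points to all its $K$ doors, and the edge from its parent must point to it. Repeating this argument twice more gives $\emptyset\to\{x\}$.

(b) Tree sets have at most two points in $Z$, checker sets have at least three, and $(z_1,z_2)$ determines the leaf. So besides the edges in Lemma~\ref{lem:structure}(b), the only edges inside $W_0$ join $\emptyset$ to $\{x\}$, or a tree set of $x$ to a child, for $x\in Q(T)$. Define $\tau$ as follows.
\begin{enumerate}
\item Direct the edges just listed away from $\emptyset$.
\item Direct a track forward if it ends at an accepting state, and backward otherwise. This agrees with step 1. For $x\notin Q(T)$, the directed main track ends with an edge from a door to an ordinary vertex, the trace of its leaf. Call this edge an \emph{exit}.
\item On a live $1$-arc, direct the attaching edge into the square, and direct the square cyclically.
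\item On a wire that is not live, direct all edges away from the middle. If it belongs to a $1$-arc, direct the two-edge path formed by the collapsed square and its attaching edge toward the middle.
\item Direct all remaining edges between ordinary vertices and $W_0$ into $W_0$. Among the ordinary vertices use a $56$-orientation from Fact~\ref{fact:vc}.
\end{enumerate}
Each vertex of $W_0$ stays within its budget. For $\emptyset$ this uses $|Q(T)|\le K$.

Let $A$ be ordinary. By Lemma~\ref{lem:structure}(c), it has $O(1)$ edges to checkers other than exits. It has at most four neighbors among $\emptyset$ and the tree sets contained in $A$. If a tree set of $W_0$ is obtained by adding a point to $A$, then $A$ has one of the forms $\{z_1\}$, $\{z_1,z_2\}$, $\{x,z_2\}$. The last two forms determine the tree set. The first determines $j_1$ and $x\bmod q$, and $Q(T)$ has at most two members in each residue class modulo $q$ because $q\ge K$. Hence $\out_\tau(A)\le D_0$ for an absolute constant $D_0$.

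It remains to count paths. A directed path inside $W_0$ is determined by its endpoints and at most one bit. Indeed, at a tree vertex or at $\emptyset$, different outgoing edges lead to disjoint parts of $W_0$. At the middle of a live $1$-arc, one outgoing edge leads into a square, which has no other entrance from $W_0$ and no way out. The only other choice occurs at the middle of a $1$-arc that is not live. Inside $W_0$ such a middle is reachable only from its own collapsed square, so a path meets at most one.

Also, from any vertex of $W_0$, at most one exit is reachable inside $W_0$. Therefore a directed path with exactly $i$ ordinary vertices is determined by its endpoints, at most $i$ choices of an outgoing edge at an ordinary vertex, and one bit for each of its at most $i+1$ maximal segments in $W_0$. Summing $2|W|^2(2D_0)^i$ over $i\le\ell$ gives the bound.
\end{proof}

\subsection{Completing the proof}

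For cases (ii) and (iii), set
\[
m=\lfloor K/(4\delta)\rfloor,\qquad M=\lceil\sqrt n\rceil,\qquad D=D_0+1 .
\]
Then $8K\le m\le n$ and $D<K$. Give each point of $X$ mass $1/(8n)$. All other points of the support, including those of $Z$, will be anchors.

The law of $S\cap X$ does not depend on the anchors, and $|S\cap X|\le m/2$ with probability at least $3/4$ by Markov's inequality. Each subset of $X$ belongs to $\code$ for exactly $K$ values of $a$. So we can fix $a$ such that
\[
\Pr\big[S\cap X\in\code,\ |S\cap X|\le m/2\big]\ge\frac{3K}{4m}.
\]
Let $\mathcal B$ consist of the training sets in this event that contain all anchors. By \eqref{eq:anchors}, $\Pr[S\in\mathcal B]\ge K/(2m)\ge2\delta$. For $S\in\mathcal B$ put
\[
R(S)=\{x\in X\setminus S:K\le x\le m-K\}.
\]
This set has at least $m/4$ points, so its mass is at least $m/(32n)\ge K/(256n\delta)$.

Fix $S\in\mathcal B$ and $x\in R(S)$. Let $U=S\cup\{x\}$ and $T=U\cap X$. Adding $x$ moves the sum out of $I$, so $T\notin\code$ and $x\in Q(T)$. In each case we will find a family $W$ of traces on $U$, to which Lemma~\ref{lem:decode} applies, such that
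\begin{equation}\label{eq:goal}
\begin{gathered}
\text{each $v\in W_0$ has exactly $K-b(v)$ neighbors outside $W$, all of them $(M,h)$-hubs;}\\
\text{each ordinary $v$ within distance $\ell$ of $W_0$ has $\ext(v)\le1$.}
\end{gathered}
\end{equation}
Given this, Lemma~\ref{lem:decode}(b) verifies the hypotheses of Lemma~\ref{lem:switch} with $\Pi=|W|^{C_0}$, where $C_0$ is an absolute constant that does not depend on $h$. If all edges between $W_0$ and the hubs point to the hubs, the orientation inside $W$ respects the budgets. Lemma~\ref{lem:decode}(a) then gives $\emptyset\to\{x\}$. So the algorithm errs at $x$ except with probability
\begin{equation}\label{eq:gamma}
\gamma=\frac{|W|^{C_0}K^{h+1}}{(M-K)^h}.
\end{equation}
By Lemma~\ref{lem:average}, it remains to arrange \eqref{eq:goal} with $\gamma\le n^{-1/3}$ and at most $n^{0.9}$ anchors.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
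Let $h=\lceil12C_0\rceil+2$. A \emph{block} with parameters $(K,m,a,M)$ has as its domain $X\cup Z$, further points $g_1,\dots,g_K$, and a set $Y$ of $M+h$ further points. Its classifiers are the decoder sets and all sets
\[
A\cup\{g_i\}\cup B,\qquad A\text{ a checker set},\quad i\le K-b(A),\quad B\subseteq Y,\quad |B|\le h .
\]
Let $\F_d$ be the union, on disjoint domains, of countably many copies of every block and of the family of all subsets of a $d$-point set. Classifiers are zero outside their own domains. For $d\ge27+h$, every classifier has at most $d$ points, so the VC dimension is exactly $d$.

Use a block with the parameters chosen above, and the target $\emptyset$. Let $W$ be the family of traces of decoder sets on $U$. Its VC dimension is at most $26$. The edges leaving $W$ are exactly those from a checker trace $v$ to $v\cup\{g_i\}$ with $i\le K-b(v)$. Each $v\cup\{g_i\}$ is an $(M,h)$-hub, with $V_k=\{v\cup\{g_i\}\cup B:B\subseteq Y,\ |B|=k\}$. This proves \eqref{eq:goal}.

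Since $m\le n$ and $K\le n^{1/10}$, we have $|W|\le n^4$ and $K/(M-K)\le n^{-1/3}$. By the choice of $h$, \eqref{eq:gamma} gives $\gamma\le n^{-1/3}$. The number of anchors is $O(qK^3+M)=O(n^{0.8})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Embedding the decoder.} Number the points of $X\cup Z$ as $1,\dots,N$. For a decoder set $A$, the polynomial
\[
\psi_A(t)=2-2\prod_{k\in A}(t-k)^2
\]
has degree at most $52$, equals $2$ on $A$, and is at most $0$ at all other integers. For twins $A$ and $A\cup\{y\}$, the polynomial
\[
\psi_{A,y}(t)=\psi_{A\cup\{y\}}(t)-\prod_{k\in A}\left(\frac{t-k}{y-k}\right)^2
\]
equals $2$ on $A$, equals $1$ at $y$, and is at most $0$ at all other integers. Identify these polynomials with their coefficient vectors in $\R^{53}$, and let $\Delta=N^{O(1)}$ be twice the largest of their norms. Place the point $i$ at
\[
u_i=\Delta\,(1,i,\dots,i^{52},0,0)\in\R^{55}.
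\]

Partition the checker sets into \emph{groups}: each pair of twins is a group, and each other set is a group by itself. Associate with a group its polynomial $\psi_{A,y}$ or $\psi_A$. Give a group of budget $b$ exactly $K-b$ sites, and number all sites $1,\dots,J$. If site $\mu$ belongs to a group with polynomial $\psi$, put
\[
\theta_\mu=\left(\frac\psi\Delta,\ r\cos\frac{2\pi\mu}J,\ r\sin\frac{2\pi\mu}J\right),
\qquad r=\sqrt{1-|\psi|^2/\Delta^2}\ge\frac{\sqrt3}2 .
\]
These are unit vectors at pairwise distances at least $1/J$, and $\ip{\theta_\mu}{u_i}=\psi(i)$. Let $\eta=1/(12J\max_i|u_i|)$, so that $N\le1/\eta\le m^{O(1)}$. Since $4\eta|u_i|<1$ for all $i$,
\begin{equation}\label{eq:near}
|\theta-\theta_\mu|<4\eta\quad\Longrightarrow\quad\{i:u_i\in H_\theta\}\text{ belongs to the group of }\mu .
\end{equation}

Add the walls and one gate $g_\mu$ at each site. For each member $A$ of the group of $\mu$, add $M$ cluster points $w$ at $\mu$ such that $\{i:u_i\in H_w\}=A$ and $\ip w{u_i}\ne1$ for all $i$. For a one-element group any cluster points will do. For twins, $\theta_\mu$ is not parallel to $u_y$, so $\ip\cdot{u_y}$ takes values on both sides of $1$ in every neighborhood of $\theta_\mu$ on the sphere. Hence the required points exist. The target is a half-space missing the whole configuration.

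\emph{Verifying \eqref{eq:goal}.} Let $W$ consist of the traces on $U$ that have at most $L$ points and contain no gate or cluster point. Its VC dimension is at most $56$. It contains the trace of each decoder set $A$: the vector $\theta=(\psi_A/\Delta,0,0)$ has norm at most $1/2$, so $H_\theta$ contains no wall, gate, or cluster point.

Let $v\in W$ be within distance $\ell$ of $W_0$. Then $|v|\le26+\ell<L$ by \eqref{eq:depth}. By Lemma~\ref{lem:geometry}(b), its neighbors outside $W$ have the form $v\cup\{g_\mu\}$. If $v$ contains a wall, then it is ordinary, and $\ext(v)\le1$ by part (c).

Suppose that $v$ contains no wall. If $v\cup\{g_\mu\}$ is a trace, then part (a) and \eqref{eq:near} show that $v$ is the trace of a member of the group of $\mu$. Conversely, for such a $v$, part (d) shows that $v\cup\{g_\mu\}$ is a trace and an $(M,1)$-hub. Different groups have different traces by Lemma~\ref{lem:structure}(a). Thus a checker trace $v$ is adjacent to exactly $K-b(v)$ vertices outside $W$, all of them hubs, and any other $v$ without walls has $\ext(v)=0$. This proves \eqref{eq:goal} with $h=1$.

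Finally, $|W|^{C_0}K^2\le m^{O(1)}$, and there are at most $m^{O(1)}\sqrt n$ anchors. Since $m\le n^c$, for small enough $c$ we have $\gamma\le n^{-1/3}$ and at most $n^{0.9}$ anchors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
Fix $n$ and $\delta$. Our configuration has infinitely many disjoint copies: translates in the case of half-spaces, and copies of a block in the case of $\F_d$. The orientations used on different copies are independent. Each copy satisfies \eqref{eq:main} with probability at least $1/2$, so almost surely one of them does. There are only countably many pairs $(n,\delta)$.
\end{proof}

\end{document}
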